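Claude

*Autonomous unpublished manuscript*

Functional Analysis

# Norms of random principal submatrices via Schur complements

**Abstract**

Tropp bounded the moments of order $p\geqslant 2$ of the spectral norm of a random principal submatrix of a Hermitian matrix, when the indices are retained independently with a common probability. This Note gives a short, self-contained proof of that bound. Decoupling, symmetrization and matrix concentration inequalities are replaced by the Schur complement formula and a single scalar supermartingale.

**Résumé**

**Normes de sous-matrices principales aléatoires et compléments de Schur.** Tropp a majoré les moments d'ordre $p\geqslant 2$ de la norme spectrale d'une sous-matrice principale aléatoire d'une matrice hermitienne, les indices étant retenus indépendamment avec une même probabilité. Nous donnons une démonstration courte et autonome de cette majoration. Le découplage, la symétrisation et les inégalités de concentration matricielles sont remplacés par la formule du complément de Schur et une seule surmartingale scalaire.

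## 1. Introduction

For a real or complex matrix, $\|\cdot\|$ denotes the spectral norm, $\|\cdot\|_{1\to2}$ the largest Euclidean norm of a column, and $\|\cdot\|_{\max}$ the largest modulus of an entry. The *selectors* $\delta_1,\dots,\delta_n$ are independent, and each equals $1$ with probability $\delta$ and $0$ otherwise. We put $R=\operatorname{diag}(\delta_1,\dots,\delta_n)$ and $T=\{j:\delta_j=1\}$, and we abbreviate $(\mathbb E|X|^p)^{1/p}$ to $\mathbb E_pX$.

Our aim is an elementary proof of the following result of Tropp [9, Thm. 1.1].

**Theorem 1.1** *(Random principal submatrices). Write an $n\times n$ Hermitian matrix as $A=D+H$, where $D$ is diagonal and $H$ has zero diagonal. For $2\leqslant p<\infty$ and $q=\max\{p,2\log n\}$,*

$$
\mathbb E_p\|RAR\|\leqslant \mathrm C\Big[q\,\mathbb E_p\|RHR\|_{\max}+\sqrt{\delta q}\;\mathbb E_p\|HR\|_{1\to2}+\delta\|H\|\Big]+\mathbb E_p\|RDR\|,
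$$

*where one may take $\mathrm C=68$.*

The proof in [9] decouples the two copies of $R$ and twice invokes a theorem of Rudelson–Vershynin [6], which rests on the noncommutative Khintchine inequality. It then needs a separate estimate for column norms and a re-coupling step. Chrétien–Darses [2] obtained a simpler argument for a tail version with deterministic maxima, using tail decoupling and three applications of the matrix Chernoff inequality. Ruetz–Schnass [7] and Schnass [8] extended this scheme to other sampling laws. These arguments give better numerical constants than ours, but each depends on both decoupling and a matrix concentration inequality.

We use neither. We reveal the selectors one at a time and follow $n$ scalars, each of which determines a Schur complement. While these scalars and the relevant entries of $H$ are at most $\gamma$, one step moves each scalar by only $O(\gamma^2)$. The scalars therefore control their own increments, and one exponential supermartingale accounts for all three terms in the bracket.

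Following quadratic forms of a resolvent through rank-one updates comes from the barrier method of Batson–Spielman–Srivastava [1]. The closest precedents we know are its randomized versions, due to Lee–Sun [4] and Cohen–Musco–Pachocki [3, Lem. 4.2]. Replacing unrevealed variables by deterministic values is in the spirit of pessimistic estimators [5]. Sequential exposure with exclusion of coherent indices also appears, after decoupling, in [8]. No result from these papers is needed below.

## 2. Preliminaries

From now on, $H$ is Hermitian with zero diagonal, with entries $h_{ij}$ and columns $h_j$. We assume $n\geqslant2$, since otherwise $H=0$.

Given weights $r\in[0,\infty)^n$, let $S=\operatorname{diag}(\sqrt{r_1},\dots,\sqrt{r_n})$. We call $r$ *admissible* if $\mathrm I-SHS$ is positive definite, and in that case we set

$$
g_j(r)=(Sh_j)^*(\mathrm I-SHS)^{-1}(Sh_j)\geqslant0,\qquad j=1,\dots,n.
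$$

In particular, $(\delta_1,\dots,\delta_n)$ is admissible exactly when $\lambda_{\max}(RHR)<1$.

Recall the Schur complement formula. Let $M$ be positive definite, let $b$ be a vector, and put $\sigma=1-b^*M^{-1}b$. Then

$$
N:=\begin{pmatrix}M&-b\\-b^*&1\end{pmatrix}=L\begin{pmatrix}M&0\\0&\sigma\end{pmatrix}L^*,
\qquad\text{where }L=\begin{pmatrix}\mathrm I&0\\-b^*M^{-1}&1\end{pmatrix}.
$$

Hence $N$ is positive definite if and only if $\sigma>0$, in which case

$$
\begin{pmatrix}v\\z\end{pmatrix}^{*}N^{-1}\begin{pmatrix}v\\z\end{pmatrix}=v^*M^{-1}v+\frac{|z+b^*M^{-1}v|^2}{\sigma}.\tag{1}
$$

This identity describes how $g_j$ depends on a single weight. For a fixed index $i$, let $r[s]$ denote the vector $r$ with its $i$th entry replaced by $s\geqslant0$.

**Proposition 2.1** *(Changing one weight). If $r$ is admissible, so is $r[0]$. Put $x_j=g_j(r[0])$. Then $r[s]$ is admissible if and only if $sx_i<1$, and in that case, for every $j$,*

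$$
g_j(r[s])=x_j+\frac{s\,a_j}{1-sx_i},\tag{2}
$$

*where $a_j$ does not depend on $s$ and $0\leqslant a_j\leqslant\big(|h_{ij}|+\sqrt{x_ix_j}\big)^2$.*

**Proof.** List the index $i$ last. Delete row and column $i$ from $\mathrm I-SHS$ to get a positive definite matrix $M$, and delete entry $i$ from $Sh_j$ to get a vector $b_j$. Since $h_{ii}=0$, the matrix and the vector that define $g_j(r[s])$ are

$$
\begin{pmatrix}M&-\sqrt s\,b_i\\-\sqrt s\,b_i^*&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}b_j\\ \sqrt s\,h_{ij}\end{pmatrix}.
$$

Taking $s=0$ shows that $r[0]$ is admissible and that $x_j=b_j^*M^{-1}b_j$. For general $s$, the Schur complement is $1-sx_i$, and (1) gives (2) with $a_j=|h_{ij}+b_i^*M^{-1}b_j|^2$. By Cauchy–Schwarz, $|b_i^*M^{-1}b_j|\leqslant\sqrt{x_ix_j}$. □

## 3. Tail bound for a random submatrix

For real $k\geqslant1$, define the random variable

$$
W_k=16\max\Big\{k\|RHR\|_{\max},\ \sqrt{\delta k}\,\|HR\|_{1\to2},\ \delta\|H\|\Big\}.
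$$

**Theorem 3.1.** *Let $H$ be an $n\times n$ Hermitian matrix with zero diagonal. For $k\geqslant1$ and $t>0$,*

$$
\mathbb P\big\{W_k\leqslant t\leqslant\|RHR\|\big\}\leqslant2n\,\mathrm e^{-k}.
$$

Each unrevealed index will carry the provisional weight $4\delta$. The next lemma shows that removing this weight pays for the risk of selecting the index.

**Lemma 3.2.** *Let $0<\gamma\leqslant1/2$ and $\theta=1/(8\gamma^2)$. Fix an admissible vector $r$ with $r_i=4\delta$ and $g_i(r)\leqslant\gamma$. Then $r[0]$ and $r[1]$ are admissible, and for every $j$ with $g_j(r)\leqslant\gamma$,*

$$
\mathbb E\Big[\mathbf 1_{\{\delta_i|h_{ij}|\leqslant\gamma\}}\,\mathrm e^{\theta g_j(r[\delta_i])}\Big]\leqslant\mathrm e^{\theta g_j(r)}.
$$

**Proof.** Formula (2) with $s=4\delta$ gives $x_j+4\delta a_j\leqslant g_j(r)$ for every $j$. In particular $x_i\leqslant\gamma\leqslant1/2$, so $r[1]$ is admissible and $g_j(r[1])\leqslant x_j+2a_j$.

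If $|h_{ij}|>\gamma$, the expectation is $(1-\delta)\mathrm e^{\theta x_j}\leqslant\mathrm e^{\theta g_j(r)}$. Otherwise, $x_i,x_j\leqslant\gamma$ gives $a_j\leqslant4\gamma^2$, that is, $2\theta a_j\leqslant1$. Since $\mathrm e^y\leqslant1+2y$ on $[0,1]$, the expectation is at most

$$
\mathrm e^{\theta x_j}\big[1+\delta(\mathrm e^{2\theta a_j}-1)\big]\leqslant\mathrm e^{\theta x_j}\big[1+4\delta\theta a_j\big]\leqslant\mathrm e^{\theta(x_j+4\delta a_j)}\leqslant\mathrm e^{\theta g_j(r)}.\qquad\square
$$

**Proof of Theorem 3.1.** By homogeneity, take $t=1$. As we may also apply the result to $-H$, it suffices to show that

$$
\mathbb P\big\{W_k\leqslant1\leqslant\lambda_{\max}(RHR)\big\}\leqslant n\,\mathrm e^{-k}.\tag{3}
$$

Assume $16\delta\|H\|\leqslant1$, since otherwise this event is empty. Set $\gamma=1/(16k)$ and $\theta=1/(8\gamma^2)$, so that $\theta\gamma=2k$.

We maintain a set $J_i$ of eligible indices and ignore the selection of an ineligible one. Define, for $i=1,\dots,n$,

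$$
J_0=\{j:16\delta\|h_j\|_2^2\leqslant\gamma\},\qquad \xi_i=\delta_i\mathbf 1_{\{i\in J_{i-1}\}},\qquad J_i=\{j\in J_{i-1}:\xi_i|h_{ij}|\leqslant\gamma\}.
$$

On the event $\{W_k\leqslant1\}$, we have $T\subset J_0$ and $|h_{ij}|\leqslant\gamma$ for all $i,j\in T$. No element of $T$ is then ever removed, so $\xi_i=\delta_i$ for all $i$.

For $0\leqslant i\leqslant n$, put $r^{(i)}=(\xi_1,\dots,\xi_i,4\delta,\dots,4\delta)$ and, whenever this vector is admissible,

$$
Z_i=\sum_{j\in J_i}\exp\big(\theta g_j(r^{(i)})\big).
$$

Since $4\delta\|H\|\leqslant1/2$, the vector $r^{(0)}$ is admissible, and $g_j(r^{(0)})\leqslant8\delta\|h_j\|_2^2\leqslant\gamma/2$ for $j\in J_0$. Thus $Z_0\leqslant n\mathrm e^k$.

Condition on $\delta_1,\dots,\delta_{i-1}$, and suppose that $r^{(i-1)}$ is admissible and $Z_{i-1}\leqslant\mathrm e^{2k}$. Then $g_j(r^{(i-1)})\leqslant\gamma$ for every $j\in J_{i-1}$. If $i\in J_{i-1}$, apply Lemma 3.2 and sum over $j\in J_{i-1}$. If $i\notin J_{i-1}$, the $i$th weight drops to zero, and by Proposition 2.1 no $g_j$ increases. In both cases $r^{(i)}$ is admissible and

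$$
\mathbb E[Z_i\mid\delta_1,\dots,\delta_{i-1}]\leqslant Z_{i-1}.
$$

Stop at the first time $\tau$ with $Z_\tau>\mathrm e^{2k}$, or at $\tau=n$ if there is none. By induction, the stopped process is well defined and is a nonnegative supermartingale. Markov's inequality gives

$$
\mathbb P\{Z_\tau>\mathrm e^{2k}\}\leqslant\mathrm e^{-2k}Z_0\leqslant n\mathrm e^{-k}.
$$

Outside this event, $\tau=n$ and $(\xi_1,\dots,\xi_n)$ is admissible. If also $W_k\leqslant1$, this vector is $(\delta_1,\dots,\delta_n)$, so $\lambda_{\max}(RHR)<1$. This proves (3). □

## 4. Moments of the spectral norm

It remains to integrate the tail bound. The random maxima in Theorem 1.1 reach their largest possible values with probability at least $\delta^2$, so we first extract a matching factor $\delta^2$ from the tail.

**Proof of Theorem 1.1.** By the triangle inequality, we need only treat $RHR$, and we may assume $H\neq0$. Let $W=W_{3q}$, and let $w>0$ be the value of $W$ when $R=\mathrm I$. Always $W\leqslant w$. Equality holds as soon as at most two particular indices are selected, namely those of a largest entry or of a longest column. Therefore

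$$
\delta^2w^p\leqslant\mathbb EW^p.\tag{4}
$$

For $t>0$, put $u=\max\{1,t/w\}$ and $P(t)=\mathbb P\{W\leqslant t\leqslant\|RHR\|\}$. We bound $P(t)$ in two ways. First, $W\leqslant t$ implies $W_{3qu}\leqslant uW\leqslant t$, so Theorem 3.1 gives $P(t)\leqslant2n\mathrm e^{-3qu}$. Second, on the event defining $P(t)$,

$$
t\leqslant\|RHR\|\leqslant|T|\,\|RHR\|_{\max}\leqslant|T|\,\frac{t}{48q}.
$$

This forces $|T|\geqslant4$, so $P(t)\leqslant\binom n4\delta^4\leqslant(n\delta)^4/24$. Take the geometric mean of the two bounds, and use $n^{5/2}\leqslant\mathrm e^{3q/2}$, $\mathrm e^{u-1}\geqslant u$ and $q\geqslant p$:

$$
P(t)\leqslant\tfrac13\delta^2n^{5/2}\mathrm e^{-3qu/2}\leqslant\tfrac13\delta^2\mathrm e^{-3q(u-1)/2}\leqslant\tfrac13\delta^2u^{-3p/2}.
$$

Now $\mathbb P\{\|RHR\|\geqslant t\}\leqslant\mathbb P\{W>t\}+P(t)$ and $\int_0^\infty pt^{p-1}u^{-3p/2}\,\mathrm dt=3w^p$. Together with (4), these facts yield

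$$
\mathbb E\|RHR\|^p\leqslant\mathbb EW^p+\delta^2w^p\leqslant2\,\mathbb EW^p.
$$

Take $p$th roots and bound the maximum in $W$ by a sum:

$$
\mathbb E_p\|RHR\|\leqslant\sqrt2\,\Big[48q\,\mathbb E_p\|RHR\|_{\max}+16\sqrt{3\delta q}\;\mathbb E_p\|HR\|_{1\to2}+16\delta\|H\|\Big].
$$

Since $48\sqrt2<68$, the theorem follows. □

## 5. Random subdictionaries

Let $\Phi$ be an $m\times n$ matrix with unit-norm columns $\varphi_j$ and coherence $\mu=\max_{i\neq j}|\langle\varphi_i,\varphi_j\rangle|$, and let $\Phi_T$ consist of the columns indexed by $T$. Theorem 3.1 directly gives a conditioning estimate of the type proved in [2].

**Corollary 5.1.** *Let $k\geqslant1$, and let $t>0$ satisfy $t\geqslant16\max\{k\mu,\sqrt{\delta k}\,\|\Phi\|,\delta\|\Phi\|^2\}$. Then*

$$
\mathbb P\big\{\|\Phi_T^*\Phi_T-\mathrm I\|\geqslant t\big\}\leqslant2n\,\mathrm e^{-k}.
$$

**Proof.** The matrix $H=\Phi^*\Phi-\mathrm I$ satisfies $\|H\|_{\max}=\mu$, $\|h_j\|_2\leqslant\|\Phi^*\varphi_j\|_2\leqslant\|\Phi\|$ and $\|H\|\leqslant\|\Phi\|^2$. Thus $W_k\leqslant t$ for every outcome, and Theorem 3.1 applies. □

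The proof of Theorem 3.1 uses only that $\mathbb P\{\delta_i=1\mid\delta_1,\dots,\delta_{i-1}\}\leqslant\delta$. That theorem and Corollary 5.1 therefore also hold for dependent selectors with this property. Section 4 does use independence.
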